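# Minimax Analysis of Parallel Learning on Every Dependency Graph for a Two-layer ReLU Network with Gaussian Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is known to converge globally on a single-filter two-layer ReLU network with Gaussian input when the teacher's second layer is well aligned with the all-ones vector. We determine how much communication this network requires of *any* algorithm in a bit-limited query model. We assume that the filter length $d$ and the number of patches are comparable, that the labels carry Gaussian noise of fixed positive variance, and that the squared alignment $\alpha\le 3/4$ is known. Each sample is read once, through an arbitrary query with a $B$-bit answer, where $d\lesssim B\le d^2$. A dependency graph specifies which earlier answers each query may use. For *every* graph, an explicit recursion with one variable per layer decides whether both layers can be recovered, up to a constant factor in its step size.

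Two consequences follow. First, linear speedup on $N$ machines, for $N$ between a large constant and $d$, takes $\Theta(\log(1+1/(\alpha+B/d^2)))$ rounds. Second, for every fixed number of rounds $R$ and for $B\asymp d$, there are $\alpha$ and $N$ for which local steps beat every minibatch algorithm and every single-machine algorithm by a factor of order $d^{1/(R(R+1))}$. The lower bound also extends to machines that store and reuse their data.

## 1 Introduction

Federated learning rests on two expectations: many machines can share the work of training while communicating rarely, and the local steps between communications are useful. For smooth convex objectives with homogeneous data, the limits of both are known. Woodworth et al. [18] proved that no stochastic first-order method improves on the better of accelerated minibatch SGD and single-machine accelerated SGD, apart from logarithmic factors. Their hard instances are built for the purpose, so they do not determine what happens when a network must learn its features.

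Bao, Shehu and Liu [4] studied this question on the network

$$f(\mathbf Z,\boldsymbol w,\boldsymbol a)=\sum_{j=1}^k a_j\,\sigma(\mathbf Z_j^\top \boldsymbol w),\qquad \sigma(x)=\max\{x,0\}, \tag{1}$$

where $\mathbf Z\in\mathbb R^{d\times k}$ is standard Gaussian and a teacher $(\boldsymbol w^*,\boldsymbol a^*)$ produces noiseless labels. Their main condition is a constant lower bound on the alignment $\alpha=(\mathbf 1^\top\boldsymbol a^*)^2/(k\|\boldsymbol a^*\|^2)$. They showed that the two layers correct each other under local SGD, and they obtained linear speedup with $\widetilde O(k^{11/2})$ rounds from a typical initialization. This is an upper bound for one algorithm and one communication pattern. It leaves the following question open.

**Which communication patterns allow the network (1) to be learned at all, and can local steps achieve something that no minibatch method can?**

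We answer it for $k\asymp d$, noisy labels, known $\alpha\le3/4$, and queries that return $B$ bits per sample, with $d\lesssim B\le d^2$. A finite-precision stochastic gradient is such a query. The restriction is natural because of weight sharing: a gradient has $d+k$ entries, while a sample has $dk$. Our contributions are as follows.

1. We prove a lower bound for all algorithms on every dependency graph (Theorem 1). The information that a query gives about one layer is bounded by what its ancestors already know about the *other* layer, plus a source term determined by $\alpha$ and $B$. This yields a recursion on the graph. No restriction is placed on computation, and data may be reused.

2. We give one algorithm that matches the recursion on every graph with single-use data (Theorem 2). The two theorems differ only by a constant factor in the step size of the recursion.

3. We evaluate the recursion for intermittent communication (Corollaries 1–3). For $B\asymp d$, linear speedup on many machines takes $\Theta(\log d)$ rounds when $\alpha\lesssim1/d$, and exactly two rounds when $\alpha$ is a positive constant. For every fixed number of rounds, there is a regime in which local steps beat both classical baselines by a polynomial factor.

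Our matching algorithm is not vanilla local SGD, and our lower bound does not cover noiseless labels.

## 2 Related Work

**Federated Optimization.** Stich [16] proved linear speedup of local SGD for strongly convex objectives. Dependency graphs were introduced by Woodworth et al. [19], whose convex lower bounds depend on the depth and size of the graph. The intermittent case was settled in [18]. We use their graphs, but replace the gradient oracle by an arbitrary bit-limited query. Collins et al. [7] showed that local updates help to learn linear representations from heterogeneous clients. Our data are homogeneous, and our separation holds against whole classes of algorithms.

**Optimization Theory for Neural Networks.** Du et al. [9] analyzed gradient descent on (1), Zhou et al. [20] analyzed its perturbed version, and [4] treated local SGD. These works do not give lower bounds for general algorithms.

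**Lower Bounds for Adaptive Estimation.** Geometric growth of information about a rank-one signal was used by Simchowitz et al. [15] for matrix–vector queries. Kacham and Woodruff [11] used it for general linear measurements, and proved that $\Omega(\log d/\log\log d)$ rounds are needed with $d^{2-\Omega(1)}$ measurements per round. Our queries are nonlinear, as is our model. Dudeja and Hsu [10] bound total communication for tensor problems. Benefits of interaction in other problems appear in [1, 8].

Several of our tools have earlier sources. The decomposition of the Fisher information of a transcript follows Barnes, Han and Özgür [5]. The passage from Fisher information to mutual information through a log-Sobolev inequality appears in [3]. Replicas are used to bound the information in a message in [14], for a different regression problem. Our recursion resembles state evolution [6], and our algorithm combines Oja's iteration [13] with unbiased rounding [2].

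## 3 Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\boldsymbol e=\mathbf 1/\sqrt k$. Fix $\rho\ge1$ and $\tau>0$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\rho$ and $\tau$ unless a subscript says otherwise. The dimension $d$ is sufficiently large throughout.

**Assumption 1.** *We have $d/\rho\le k\le\rho d$. The teacher satisfies $\|\boldsymbol w^*\|=\|\boldsymbol a^*\|=1$ and $\boldsymbol e^\top\boldsymbol a^*=\sqrt\alpha$, for a known $\alpha\in[0,3/4]$. A sample is $(\mathbf Z,y)$ with $y=f(\mathbf Z,\boldsymbol w^*,\boldsymbol a^*)+\tau\zeta$, where $\mathbf Z$ and $\zeta$ are independent and standard Gaussian.*

In particular, $\mu=\mathbb E y=\sqrt{\alpha k/(2\pi)}$ is known.

**Algorithms.** A *dependency graph* is a nonempty finite partially ordered set $G=(V,\prec)$. We add an output node $o$ above all other nodes. The data consist of independent *blocks* of $n$ independent samples. Each node $v\in V$ is assigned a block $X_v$, and nodes that share a block form a chain.

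Node $v$ emits a bit string $M_v$ of prescribed length. It may be any measurable function of $X_v$, of $\Pi_v=(M_u)_{u\prec v}$, and of shared randomness. The nodes of one block emit at most $B$ bits in total. The output is a function of $\Pi_o$ and the shared randomness. The data are *single-use* if each block has one node, which emits $B$ bits. We assume

$$nd\le B\le d^2,\qquad\text{and write}\quad \delta=B/d^2 .$$

A lower bound for $B=nd$ also applies to smaller budgets.

**Goal.** An output $(\hat{\boldsymbol w},\hat{\boldsymbol a})$ of unit vectors *recovers* the teacher if

$$\min_\pm\|\hat{\boldsymbol w}\pm\boldsymbol w^*\|\le 1/10\quad\text{and}\quad \min_\pm\|\hat{\boldsymbol a}\pm\boldsymbol a^*\|\le1/10 .$$

The graph is *feasible* if some algorithm recovers every teacher in Assumption 1 with probability at least $0.9$. Proposition 1 relates recovery to prediction error.

**Intermittent communication.** The graph $G(N,I,R)$ has $R$ rounds. Each round consists of $N$ parallel chains of $I$ local steps, and all its nodes lie above those of earlier rounds. Its data are single-use with $n=1$. Local SGD runs on this graph, with any local or outer optimizer, and with $B$ equal to the bit length of a gradient. The *minibatch graph* is obtained by deleting the order inside each round.

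## 4 Theoretical Analysis

### 4.1 A Recursion for the Signal in Each Layer

Let $\ell\in\{w,a\}$ denote a layer and $\ell'$ the other layer. Set $\beta^w=\delta$ and $\beta^a=\delta+\alpha$. For a step size $z>0$ and $v\in V\cup\{o\}$, define

$$x_v^\ell=z\sum_{u\prec v}p_u^{\ell'},\qquad p_v^\ell=\min\{1,\ \beta^\ell+x_v^\ell\},\qquad \Phi_G(z)=\min\{x_o^w,x_o^a\}. \tag{2}$$

Here $x^\ell_v$ plays the role of a signal-to-noise ratio for layer $\ell$, and $p_v^\ell$ that of a squared overlap.

Each $p_v^\ell$ is continuous and nondecreasing in $z$. Hence

$$\Phi_G(tz)\ge t\,\Phi_G(z)\qquad(t\ge1), \tag{3}$$

and there is a unique *critical step size* $z_G$ with $\Phi_G(z_G)=1$.

### 4.2 No Algorithm Is Faster than the Recursion

**Theorem 1** (Lower bound). *Under Assumption 1, let $\bar n=n$ for single-use data and $\bar n=n+\log d$ otherwise. For every graph $G$ and every algorithm on $G$, a uniformly random teacher is recovered with probability at most*

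$$C\,\Phi_G(C\bar n/d)+C/d .$$

*In particular, $G$ is infeasible if $z_G\ge C'\bar n/d$.*

**Proof sketch of Theorem 1.** Fisher information adds over blocks, and it bounds mutual information. The Fisher information of a message about one layer is large only if the input responds strongly in a direction determined by the transcript and the teacher. We show that a response of squared size $C(B/d+h)$ occurs for at most an $e^{-h}$ fraction of the values of the other layer. To exploit such a response, the algorithm must already hold about $h$ nats of information on that layer. This gives (2). The proof is in Appendix B.

### 4.3 One Algorithm Attains the Recursion

Let $z=\gamma n/d$ for a small constant $\gamma$, and let $b=\lfloor cB/d\rfloor$. Draw $W_0\in\mathbb R^{d\times b}$ uniformly among matrices with orthonormal columns. Draw $A_0\in\mathbb R^{k\times b}$ in the same way if $\alpha\le\delta$, and otherwise set $A_0=[\boldsymbol e,0,\dots,0]$.

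---

**Algorithm 1** Alternating correlation updates on a dependency graph

Set $K^w=\sqrt{\beta^w}\,[W_0,0]$ and $K^a=\sqrt{\beta^a}\,[0,A_0]$, each with $2b$ columns.

Compute $D_v^\ell=\max\{1,\beta^\ell+x_v^\ell\}$ from (2).

**for** each node $v$, once its ancestors have finished, and for $\ell\in\{w,a\}$ **do**

- Form $U_v^\ell=z\sum_{u\prec v}G_u^\ell$ and $Q_v^\ell=(K^\ell+U_v^\ell)/D_v^\ell$.
- From the block $X_v$, form $S_v^w=\frac2n\sum_{i=1}^n(y_i-\mu)\mathbf Z_i$ and $S_v^a=(S_v^w)^\top$.
- Emit an unbiased quantization $G_v^\ell$ of $S_v^\ell Q_v^{\ell'}$ (Appendix C.1).

**end for**

Return the top left singular vectors of $U_o^\ell=z\sum_{u\in V}G_u^\ell$, for $\ell\in\{w,a\}$.

---

**Theorem 2** (Upper bound). *Under Assumption 1, suppose the data are single-use and $B\ge C_0d$ for a large constant $C_0$. If $z_G\le\gamma n/d$, then $G$ is feasible. Recovery is achieved by Algorithm 1, run on at most $O(d^2)$ of the nodes.*

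Together, the two theorems place the threshold of feasibility at $z_G\asymp n/d$ on every graph with single-use data.

**Proof sketch of Theorem 2.** The mean of $U_v^\ell$ has rank one and norm of order $x_v^\ell$. The difficulty is that noise is amplified along the same chains as the signal, and a direct estimate loses a factor equal to the chain length. We remove this loss with a weak-type inequality that holds on every partial order (Lemma 1). The proof is in Appendix C.

**Proposition 1** (Prediction error). *Under Assumption 1, any predictor $\hat f$ with $\mathbb E(\hat f(\mathbf Z)-f(\mathbf Z,\boldsymbol w^*,\boldsymbol a^*))^2\le10^{-4}$ determines a recovering pair. Conversely, let $\epsilon\in[1/d,1]$. Given a recovering pair, one parallel batch of $O(d/\epsilon)$ single-sample queries, with $O(d)$ bits each, yields a network with prediction error at most $\epsilon$, with probability at least $0.99$.*

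### 4.4 Linear Speedup and the Benefit of Local Steps

The following corollaries hold under Assumption 1 and are proved in Appendix D. The first two assume $n=1$ and $C_0d\le B\le d^2$.

**Corollary 1** (Rounds for linear speedup). *Let $L=\log(1+1/(\alpha+\delta))$.*

(1) *The optimal number of steps on a single machine is $\Theta(dL)$.*

(2) *For $N\le d$, some feasible $G(N,I,R)$ has $R=\lceil L\rceil+1$ and $RI\lesssim dL/N$.*

(3) *For every $A>0$ there are $N_A,c_A>0$ with the following property. If $N\ge N_A$, every feasible $G(N,I,R)$ with $RI\le AdL/N$ has $R\ge c_AL$.*

Next, define

$$\Lambda_R^{\rm mb}=\min\{\alpha^{-1/(R-1)},\ \delta^{-1/R}\},\qquad \Lambda_R=\min\{\Lambda_R^{\rm mb},\ (N/\alpha)^{1/(R+1)}\}.$$

Here $\alpha^{-1/(R-1)}=\infty$ if $R=1$, and all terms containing $\alpha$ are infinite if $\alpha=0$.

**Corollary 2** (A fixed number of rounds). *Fix $R$ and suppose $N\ge\Lambda_R$. The least $I$ for which $G(N,I,R)$ is feasible is*

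$$I^*\asymp_R 1+d\Lambda_R/N .$$

*For the minibatch graph, the least feasible $I$ is $\asymp_R1+d\Lambda_R^{\rm mb}/N$.*

We note three implications.

(1) *Local steps help against all baselines.* Take $B\asymp d$, $N=\lceil d^{1/R}\rceil$ and $\alpha=\frac12d^{-(R-1)/R}$. Then $I^*\asymp_R d^{1-1/(R(R+1))}$. Every minibatch algorithm and every single-machine algorithm needs $I\gtrsim_R d$. The dichotomy of [18] therefore fails for this network.

(2) *Constant alignment costs exactly two rounds.* Let $\alpha$ be a positive constant, as in [4], with $B\asymp d$ and $1/\alpha\le N\le d$. The best speedup is of order $\sqrt N$ with one round and of order $N$ with two.

(3) *Small alignment is more expensive.* A uniformly random second layer has $\alpha$ of order $1/d$. For such $\alpha$ and $B\asymp d$, one machine needs $\Theta(d\log d)$ steps, and linear speedup needs $\Theta(\log d)$ rounds.

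The last corollary allows arbitrary computation on stored data.

**Corollary 3** (Stored data). *Fix $R$. Let each of $N$ machines hold $n$ samples, with $\log d\le n\le d$, and broadcast at most $nd$ bits in total over $R$ simultaneous rounds. The condition*

$$n\gtrsim_R\frac dN\min\{\alpha^{-1/(R-1)},\ N^{1/(R+1)}\}$$

*is necessary for feasibility. With a larger constant it is sufficient.*

## 5 Conclusion

For the noisy network (1) with $k\asymp d$, the recursion (2) determines which dependency graphs permit learning from single-use, bit-limited queries. The alignment $\alpha$, which enters [4] as a sufficient condition for self-correction, governs the communication needed by every such algorithm. Several cases remain open: noiseless labels, very unequal $d$ and $k$, and tight bounds for stored data when $B\ll nd$. We also do not know whether vanilla local SGD attains the optimal rates.

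# Appendix

## A Preliminaries for Analysis

### A.1 Standard Facts

Facts (F1)–(F4) can be found in [12, 17]. All spheres below have dimension $\asymp d$ and carry the uniform measure.

**(F1)** On a sphere, $\operatorname{Ent}(g)\le\frac Cd\,\mathbb E[\|\nabla g\|^2/g]$ for positive Lipschitz $g$. A set of diameter at most $2/5$ has measure at most $e^{-cd}$. On any product of spheres, a 1-Lipschitz function exceeds its median by $t$ with probability at most $2e^{-cdt^2}$.

**(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2s}$ with probability at most $e^{-s}$. In particular, $y-\mu$ is sub-Gaussian with norm at most $C$.

**(F3)** A matrix whose $d$ columns are independent and uniform on a sphere has norm at most $C$ with probability at least $1/2$.

**(F4)** For points $\boldsymbol z_i\in\mathbb R^d$, weights $c_i$ and independent random signs $\varepsilon_i$,

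$$\mathbb E\sup_{\boldsymbol w}\Big|\sum_i\varepsilon_ic_i\mathbb 1\{\boldsymbol z_i^\top\boldsymbol w>0\}\Big|\le C\sqrt d\,\|\boldsymbol c\|.$$

This is Dudley's inequality combined with the covering bound for VC classes, applied to the measure with masses proportional to $c_i^2$.

**(F5)** (Fano.) Write $\mathcal I$ for mutual information. If $\theta\sim\pi$ and a set $A(\Pi)$ always has $\pi$-measure at most $\varepsilon$, then $\mathbb P(\theta\in A(\Pi))\le(\mathcal I(\theta;\Pi)+\log2)/\log(1/\varepsilon)$.

**(F6)** Let $\boldsymbol t$ be a unit vector and $\|U-\boldsymbol t\boldsymbol\xi^\top\|\le\|\boldsymbol\xi\|/30$ with $\boldsymbol\xi\ne0$. Then the top left singular vector of $U$ is within $1/10$ of $\pm\boldsymbol t$. Indeed, it equals $U\boldsymbol q/\|U\|$ for a unit vector $\boldsymbol q$, so its component orthogonal to $\boldsymbol t$ has norm at most $1/29$.

### A.2 Expansion of the Recursion

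A *walk* is a nonempty chain $u_1\prec\dots\prec u_r$ with alternating layer labels $\ell_1,\dots,\ell_r$. Its *weight* is $\omega=\prod_iz/D_{u_i}^{\ell_i}$, and its *value* is $\beta^{\ell_1}\omega$. It *leads to* $(v,\ell)$ if $u_r\prec v$ and $\ell_r=\ell'$.

Since $p_u^\ell=(\beta^\ell+x_u^\ell)/D_u^\ell$, unrolling (2) gives two identities:

- $zp_u^m$ is the total value of the walks whose last node is $u$, with label $m$;
- $x_v^\ell$ is the total value of the walks leading to $(v,\ell)$.

Let $\Sigma_{\rm odd}$ and $\Sigma_{\rm even}$ be the sums of $z^{r}$ over nonempty chains in $V$ of odd and even length $r$. Because $D_u^\ell\ge1$, the second identity gives

$$\Phi_G(z)\le\delta(\Sigma_{\rm odd}+\Sigma_{\rm even})+\alpha\min\{\Sigma_{\rm odd},\Sigma_{\rm even}\}. \tag{A.1}$$

**Lemma 1.** *Fix $(v,\ell)$ and a layer $m$. For $u\prec v$, let $J_u^m$ be the total weight of the walks leading to $(v,\ell)$ with $u_1\succ u$ and $\ell_1=m$. Then*

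$$\delta\sum_{u\prec v}zp_u^{m'}(J_u^m)^2\le2(x_v^\ell)^2 .$$

*Proof.* Write $x=x_v^\ell$. Since $\beta^m\ge\delta$, we have $J_u^m\le x/\delta$.

For $s>0$, let $V_s=\{u\prec v:J_u^m\ge s\}$. For each $u\in V_s$, choose a maximal element $u^*\succeq u$ of $V_s$. Concatenate a walk ending at $u$ with label $m'$ and a walk counted in $J_{u^*}^m$. The result leads to $(v,\ell)$.

Every node of the second part lies strictly above $u^*$, and so lies outside $V_s$. Thus $u$ is the last node of the concatenation that belongs to $V_s$, and different choices give different walks. Summing their values yields

$$s\sum_{u\in V_s}zp_u^{m'}\le x .$$

Therefore $\sum_uzp_u^{m'}(J_u^m)^2\le\int_0^{x/\delta}2s\,(x/s)\,ds=2x^2/\delta$. $\square$

## B Bound the Information in Each Layer

Write $\boldsymbol w^*=\theta^w$ and $\boldsymbol a^*=\sqrt\alpha\,\boldsymbol e+\sqrt{1-\alpha}\,\theta^a$. Here $\theta^w\sim\pi^w$ and $\theta^a\sim\pi^a$ are independent and uniform on the unit spheres of $\mathbb R^d$ and $\boldsymbol e^\perp$. We fix the shared randomness, so the algorithm is deterministic.

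Consider a block with patches $\mathbf Z_{ij}$, labels $\boldsymbol y$ and noise $\boldsymbol\zeta\in\mathbb R^n$. Define vectors in $\mathbb R^n$ by

$$Y^w(\boldsymbol x,\boldsymbol u)_i=\sum_jx_j\mathbb 1\{\mathbf Z_{ij}^\top\boldsymbol w^*>0\}\,\mathbf Z_{ij}^\top\boldsymbol u,\qquad Y^a(\boldsymbol x,\boldsymbol u)_i=\sum_ju_j\sigma(\mathbf Z_{ij}^\top\boldsymbol x).$$

In $Y^\ell$, the vector $\boldsymbol u$ is always a unit tangent vector at $\theta^\ell$. Thus $\boldsymbol u\perp\boldsymbol w^*$ for $\ell=w$, and $\boldsymbol u\perp\boldsymbol e$ for $\ell=a$.

Let $\boldsymbol s^\ell(X)$ be the spherical gradient in $\theta^\ell$ of the log-likelihood of the block. Then

$$\langle\boldsymbol s^w,\boldsymbol u\rangle=\tau^{-1}\langle\boldsymbol\zeta,Y^w(\boldsymbol a^*,\boldsymbol u)\rangle,\qquad\langle\boldsymbol s^a,\boldsymbol u\rangle=\tau^{-1}\sqrt{1-\alpha}\,\langle\boldsymbol\zeta,Y^a(\boldsymbol w^*,\boldsymbol u)\rangle. \tag{B.1}$$

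For fixed arguments, each entry of $Y^\ell(\boldsymbol x,\boldsymbol u)$ is centered and has variance at most $\|\boldsymbol x\|^2$. Hence $\mathbb E\|\boldsymbol s^\ell\|^2\lesssim nd$. Set

$$F_v^\ell=\mathbb E\big\|\mathbb E[\boldsymbol s^\ell(X_v)\mid\theta,\Pi_v,M_v]\big\|^2,\qquad H_v^\ell=\sum_{u\prec v}F_u^\ell .$$

### B.1 From Fisher Information to Mutual Information

**Lemma 2.** *For $v\in V\cup\{o\}$, we have $\mathcal I(\theta^\ell;\Pi_v\mid\theta^{\ell'})\lesssim H_v^\ell/d$. For $v\in V$, we also have $\mathcal I(\theta^\ell;\Pi_v,X_v\mid\theta^{\ell'})\lesssim n+H_v^\ell/d$.*

*Proof.* The ancestors of $v$ form a down-closed set. Each value of $\Pi_v$ therefore corresponds to a product event $\prod_XA_X$ over the blocks. In particular, the blocks are independent given $(\theta,\Pi_v)$.

The function $f$ is Lipschitz in $\theta$, and at each $\theta$ it is differentiable for almost every input. Dominated convergence gives $\nabla\log\mathbb P_\theta(A_X)=\boldsymbol g_X$, where $\boldsymbol g_X=\mathbb E[\boldsymbol s^\ell(X)\mid\theta,\Pi_v]$. So the score of $\Pi_v$ is $\sum_X\boldsymbol g_X$. For distinct blocks, conditional independence gives

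$$\mathbb E\langle\boldsymbol g_X,\boldsymbol g_{X'}\rangle=\mathbb E\langle\boldsymbol s^\ell(X),\boldsymbol s^\ell(X')\rangle=0 .$$

If $X$ has no node below $v$, then $\boldsymbol g_X=0$. Otherwise, let $u$ be its last node below $v$. The transcript $(\Pi_u,M_u)$ imposes the same constraint $A_X$ on this block, so $\mathbb E\|\boldsymbol g_X\|^2=F_u^\ell$. The score of $\Pi_v$ thus has second moment at most $H_v^\ell$.

If $X_v$ is also observed, $\boldsymbol g_{X_v}$ is replaced by $\boldsymbol s^\ell(X_v)$. The second moment is then at most $2H_v^\ell+Cnd$.

In both cases, apply (F1) to the likelihood as a function of $\theta^\ell$. Integrating over the observation and over $\theta^{\ell'}$ turns the entropy into the stated mutual information. $\square$

### B.2 Few Teachers Have a Large Response

**Lemma 3.** *There is a function $T$ of the inputs of a block, with $\mathbb P(T>C\sqrt{d+s})\le e^{-s}$ for all $s\ge0$, such that for all arguments*

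$$\|Y^\ell(\boldsymbol x,\boldsymbol u)-Y^\ell(\boldsymbol x',\boldsymbol u)\|\le T\|\boldsymbol x-\boldsymbol x'\| .$$

*Proof.* Let $T$ be the supremum, over unit vectors $\boldsymbol w,\boldsymbol p,\boldsymbol q,\boldsymbol r$, of

$$\sum_{i,j}r_iq_j\Big(\mathbb 1\{\mathbf Z_{ij}^\top\boldsymbol w>0\}\,\mathbf Z_{ij}^\top\boldsymbol p-\frac{\boldsymbol w^\top\boldsymbol p}{\sqrt{2\pi}}\Big).$$

The summands are centered. Fix $\boldsymbol p,\boldsymbol q,\boldsymbol r$ and consider the supremum over $\boldsymbol w$ alone. By symmetrization and (F4), its mean is at most $C\sqrt d$.

Reveal the patches one at a time. The Doob martingale increment at $(i,j)$ is bounded in absolute value by $|r_iq_j|(|\mathbf Z_{ij}^\top\boldsymbol p|+1)$. It is therefore conditionally sub-Gaussian with norm $C|r_iq_j|$, and the supremum is $C$-sub-Gaussian about its mean.

The expression is trilinear in $(\boldsymbol p,\boldsymbol q,\boldsymbol r)$. Hence $T$ is at most twice its maximum over a product of $1/6$-nets. Since $n\le d$, this product has size $e^{Cd}$, and a union bound proves the tail estimate.

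The centering term vanishes if $\boldsymbol p\perp\boldsymbol w$ or $\boldsymbol q\perp\boldsymbol e$. The claim for $Y^w$ now follows from linearity in $\boldsymbol x$. For $Y^a$, integrate the derivative along the segment from $\boldsymbol x'$ to $\boldsymbol x$. $\square$

Taking $\boldsymbol x'=0$ gives $\|Y^\ell(\boldsymbol x,\boldsymbol u)\|\le T\|\boldsymbol x\|$. Fix $C_1$ with $\mathbb P(T^2>C_1d)\le e^{-d}$.

**Lemma 4.** *Fix $\ell$, $\theta^\ell$ and a measurable map $\boldsymbol x\mapsto\boldsymbol u(\boldsymbol x)$ on the support of $\pi^{\ell'}$. For $h\in\{1,\dots,d\}$, let*

$$\mathcal B_h=\{\boldsymbol x:\|Y^\ell(\boldsymbol x,\boldsymbol u(\boldsymbol x))\|^2>C_2(B/d+h)\}.$$

*If the constant $C_2\ge C_1$ is large enough, then*

$$\mathbb P\big(T^2\le C_1d,\ \pi^{\ell'}(\mathcal B_h)>e^{-h}\big)\le e^{-B-d}.$$

*Proof.* Draw $\boldsymbol x_1,\dots,\boldsymbol x_d$ from $\pi^{\ell'}$, independently of each other and of the inputs. Let $\mathbf X$ have these columns. Let $\mathbf X'$, with columns $\boldsymbol x_r'$, be its Frobenius projection onto the operator-norm ball of (F3). The distance $\|\mathbf X-\mathbf X'\|_F$ is 1-Lipschitz and has median zero. By (F1),

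$$\mathbb P(\|\mathbf X-\mathbf X'\|_F>C\sqrt h)\le e^{-2dh}. \tag{B.2}$$

Fix $\mathbf X$. Let $\mathbf Y'\in\mathbb R^{dn}$ be the concatenation of the vectors $Y^\ell(\boldsymbol x_r',\boldsymbol u(\boldsymbol x_r))$. We show that it is a $C$-Lipschitz function of a standard Gaussian vector. Let $\Delta_i\in\mathbb R^{d\times k}$ be perturbations of the inputs.

- For $\ell=a$, Cauchy–Schwarz bounds the squared change of $\mathbf Y'$ by $\sum_i\|\Delta_i^\top\mathbf X'\|_F^2$.
- For $\ell=w$, condition on all the values $\mathbf Z_{ij}^\top\boldsymbol w^*$. These fix diagonal matrices $\Gamma_i$ of indicators, and $\mathbf Y'$ is linear in the remaining Gaussian components. Its squared change is at most $\sum_i\|\Delta_i\Gamma_i\mathbf X'\|_F^2$.

Both bounds are at most $C\sum_i\|\Delta_i\|_F^2$. In both cases, the second moment of $\mathbf Y'$ is at most $Cdn\le CB$. Applying (F2) with $s=B+dh+d+1$ gives

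$$\mathbb P(\|\mathbf Y'\|>C\sqrt{B+dh})\le e^{-B-dh-d-1}. \tag{B.3}$$

Now fix inputs in the event of the lemma. By (B.2), with probability at least $e^{-dh}-e^{-2dh}\ge e^{-dh}/2$, all the $\boldsymbol x_r$ lie in $\mathcal B_h$ and $\|\mathbf X-\mathbf X'\|_F\le C\sqrt h$. In that case Lemma 3 gives

$$\|\mathbf Y'\|\ge\sqrt{C_2(B+dh)}-C\sqrt{C_1dh}.$$

For large $C_2$, this exceeds the threshold in (B.3). By Fubini's theorem, the event of the lemma has probability at most $2e^{dh}e^{-B-dh-d-1}\le e^{-B-d}$. $\square$

### B.3 The Information Gained at One Node

**Lemma 5.** *For every $v\in V$, we have $F_v^\ell\le C\bar n\,d\,\min\{1,\ \beta^{\ell'}+H_v^{\ell'}/d^2\}$.*

*Proof.* The bound $Cnd$ follows from Jensen's inequality. We prove the other bound.

*Step 1: reduce to the response.* Let $\boldsymbol u$ be the direction of $\mathbb E[\boldsymbol s^\ell(X_v)\mid\theta,\Pi_v,M_v]$. If this vector is zero, choose a unit tangent vector measurably. Then $F_v^\ell\le\mathbb E\langle\boldsymbol s^\ell,\boldsymbol u\rangle^2$. Write $\boldsymbol x=\theta^{\ell'}$ and $Y=Y^\ell(\boldsymbol x,\boldsymbol u)$. By (B.1) and $\|Y^w(\boldsymbol e,\boldsymbol u)\|\le T$,

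$$F_v^\ell\lesssim\alpha nd\,\mathbb 1\{\ell=w\}+\mathbb E\big[\|\boldsymbol\zeta\|^2\|Y\|^2\big]. \tag{B.4}$$

*Step 2: take a union bound over messages.* Each value of $(\theta^\ell,\Pi_v,M_v)$ defines a map $\boldsymbol x\mapsto\boldsymbol u$, and hence sets $\mathcal B_h$.

Condition on $\theta$ and on all blocks other than $X_v$. The inputs of $X_v$ remain standard Gaussian. The transcript $(\Pi_v,M_v)$ is determined by the bits emitted from $X_v$, so it has at most $2^B$ possible values. By Lemma 4, the event

$$\mathcal G=\{T^2\le C_1d,\ \ \pi^{\ell'}(\mathcal B_h)\le e^{-h}\text{ for all }h\le d\}$$

has probability at least $1-(d+1)e^{-d}$.

*Step 3: pass from the prior to the posterior.* The event $\mathcal G$ and the sets $\mathcal B_h$ are determined by $(\theta^\ell,\Pi_v,X_v)$. Let $\iota$ be the logarithm of the conditional density of $\boldsymbol x$ given these variables, taken with respect to $\pi^{\ell'}$ and evaluated at $\boldsymbol x$. Then

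$$\mathbb P(\mathcal G,\ \boldsymbol x\in\mathcal B_h,\ \iota\le h/2)\le e^{-h/2}. \tag{B.5}$$

Let $h^*$ be the largest $h$ with $\boldsymbol x\in\mathcal B_h$, or zero if there is none. On $\mathcal G$ the set $\mathcal B_d$ is empty, so $\|Y\|^2\le C_2(B/d+h^*+1)$. Also, on $\mathcal G$,

$$h^*\le\min\{2\iota_+,d\}+h^\circ,\qquad h^\circ=h^*\,\mathbb 1\{\mathcal G,\ \iota\le h^*/2\}.$$

By (B.5), $\mathbb E(h^\circ)^2\lesssim1$. Outside $\mathcal G$ we use $\|Y\|\le T$. Cauchy–Schwarz then gives

$$\mathbb E\big[\|\boldsymbol\zeta\|^2\|Y\|^2\big]\lesssim nB/d+\mathbb E\big[\|\boldsymbol\zeta\|^2\min\{\iota_+,d\}\big]. \tag{B.6}$$

*Step 4: bound the last term.* We claim that it is at most $C\bar n(n+H_v^{\ell'}/d)$. Any log-density of this kind satisfies $\mathbb P(\iota\le-t)\le e^{-t}$, and hence $\mathbb E\iota_+\le\mathbb E\iota+1$.

In general, Lemma 2 gives $\mathbb E\iota\lesssim n+H_v^{\ell'}/d$. The event $\|\boldsymbol\zeta\|^2>C(n+\log d)$ contributes at most $Cn$, and the claim follows with $\bar n=n+\log d$.

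For single-use data, Bayes' rule gives $\iota=\iota_0+\iota_1$. Here $\iota_0$ is the log-density of $\boldsymbol x$ given $(\theta^\ell,\Pi_v)$, and

$$\iota_1=\log\frac{p(\boldsymbol y\mid\theta,\mathbf Z)}{p(\boldsymbol y\mid\theta^\ell,\Pi_v,\mathbf Z)}\le\frac{\|\boldsymbol y-\mu\mathbf 1\|^2}{2\tau^2}+\log\frac{q(\boldsymbol y)}{p(\boldsymbol y\mid\theta^\ell,\Pi_v,\mathbf Z)},$$

where $\mathbf Z$ denotes the inputs of the block and $q$ is the density of $\mathcal N(\mu\mathbf 1,\tau^2\mathbf I)$. The last ratio has mean at most one. Hence $\mathbb E(\iota_1)_+^2\lesssim n^2$ and $\mathbb E[\|\boldsymbol\zeta\|^2(\iota_1)_+]\lesssim n^2$. The variable $\iota_0$ is independent of $\boldsymbol\zeta$, so Lemma 2 gives $\mathbb E[\|\boldsymbol\zeta\|^2(\iota_0)_+]\lesssim n(1+H_v^{\ell'}/d)$. This proves the claim with $\bar n=n$.

Since $n\le B/d=\delta d$, the lemma follows from (B.4) and (B.6). $\square$

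### B.4 Proof of Theorem 1

Take $z=C\bar n/d$, with the constant of Lemma 5. Induction along the order gives $H_v^\ell/d^2\le x_v^\ell$ for all $v$ and $\ell$. The two layers are independent, so Lemma 2 yields

$$\mathcal I(\theta^\ell;\Pi_o)\le\mathcal I(\theta^\ell;\Pi_o\mid\theta^{\ell'})\lesssim d\,x_o^\ell .$$

Since $\sqrt{1-\alpha}\ge1/2$, recovery places $\theta^\ell$ in two balls of radius $1/5$ determined by $\Pi_o$. By (F1) and (F5), recovery has probability at most $Cx_o^\ell+C/d$. Minimizing over $\ell$ proves the bound. The last assertion follows from (3). $\square$

## C Convergence of Algorithm 1

### C.1 Quantization

To quantize $SQ$, choose a matrix $P$ with $2b$ orthonormal columns whose span contains the range of $Q$. Let $\varsigma=2^jn^{-1/2}$, where $j\ge0$ is the least integer with $\varsigma\ge\|SP\|_F/\sqrt{db}$. Round the entries of $SP/\varsigma$ to adjacent integers, independently and without bias, to obtain a matrix $M$. The node emits $(j,M)$. Its descendants know $Q$ and $P$, and they decode the message as $\varsigma MP^\top Q$.

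The matrix $M$ has $O(db)$ entries and $\|M\|_F^2\lesssim db$, so it can be encoded in $O(db)$ bits. Since $n\le d$, we have $\mathbb E\|SP\|_F^2\lesssim db/n$. Conditionally on the past,

$$\mathbb E\varsigma^2\lesssim1/n,\qquad\mathbb P(j>d)\lesssim4^{-d}. \tag{C.1}$$

Choose the constant in $b=\lfloor cB/d\rfloor$ small, and then $C_0$ large. Then $2\le2b\le\min\{d,k\}$, and both messages of a node fit in $B$ bits whenever $j\le d$.

If $|V|>\lceil1/(z\delta)\rceil$, keep only that many nodes. The hypothesis $\Phi_G(z)\ge1$ survives, because $\Phi_G(z)\ge z\delta|V|$ on every graph. Thus $|V|=O(d^2)$, and the probability that some node has $j>d$ is $o(1)$. We may therefore analyze the algorithm with no limit on $j$.

### C.2 Bound the Noise

Write $\boldsymbol t^w=\boldsymbol w^*$ and $\boldsymbol t^a=\boldsymbol a^*$. Gaussian integration by parts gives $\mathbb ES_u^\ell=\boldsymbol t^\ell(\boldsymbol t^{\ell'})^\top$. Therefore the matrices

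$$\Xi_u^\ell=G_u^\ell-\boldsymbol t^\ell(\boldsymbol t^{\ell'})^\top Q_u^{\ell'}$$

are martingale differences along any linear extension of $G$. All expectations below are conditional on the initialization.

**Lemma 6.** *For all $v$, $u$ and $\ell$,*

$$\mathbb E\Big\|\sum_{u\prec v}\Xi_u^\ell\Big\|^2\lesssim\frac dn\sum_{u\prec v}\mathbb E\|Q_u^{\ell'}\|^2,\qquad\mathbb E\|(\boldsymbol t^\ell)^\top\Xi_u^\ell\|^2\lesssim\frac bn\,\mathbb E\|Q_u^{\ell'}\|^2 .$$

*Proof.* For fixed unit vectors $\boldsymbol p,\boldsymbol q$, the variable $\boldsymbol p^\top S_u^\ell\boldsymbol q$ has variance $O(1/n)$. Together with (C.1), this proves the second bound column by column.

For the first bound, write

$$S_u^w-\boldsymbol w^*(\boldsymbol a^*)^\top=\boldsymbol w^*\boldsymbol r_u^\top+S_u^\perp,\qquad S_u^\perp=(\mathbf I-\boldsymbol w^*(\boldsymbol w^*)^\top)S_u^w .$$

This splits $\Xi_u^\ell$ into three martingale differences, coming from $\boldsymbol r_u$, from $S_u^\perp$ and from rounding. We have $\mathbb E\|\boldsymbol r_u\|^2\lesssim d/n$. The first part is therefore controlled by orthogonality in the Frobenius norm.

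Let $\Delta_u$ be either of the other two parts. For the second part, condition on the past and the current labels, which are independent of the input components orthogonal to $\boldsymbol w^*$. For the third, condition on the past and the whole block. In both cases, every $\boldsymbol p^\top\Delta_u\boldsymbol q$ is centered and sub-Gaussian with a common variance proxy $\kappa_u^2$, and $\mathbb E\kappa_u^2\lesssim\mathbb E\|Q_u^{\ell'}\|^2/n$.

Let $\mathcal N$ be a product of $1/4$-nets of the two unit spheres, with $|\mathcal N|\le e^{Cd}$. Define

$$\|A\|_{\mathcal N}=\Big(\sum_{(\boldsymbol p,\boldsymbol q)\in\mathcal N}(\boldsymbol p^\top A\boldsymbol q)^{2d}\Big)^{1/(2d)}\asymp\|A\| .$$

Let $\xi$ be centered and sub-Gaussian with proxy $\kappa^2$. For real $t$, symmetrization gives

$$\mathbb E(t+\xi)^{2d}\le\sum_{j=0}^d\binom{2d}{2j}(2j-1)!!\,(C\kappa^2)^jt^{2d-2j}\le(t^2+2Cd\kappa^2)^d,$$

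where we used $\binom{2d}{2j}(2j-1)!!\le\binom dj(2d)^j$. Now apply Jensen's inequality and Minkowski's inequality with exponent $d$. For any $A$ determined by the past, the conditional expectation of $\|A+\Delta_u\|_{\mathcal N}^2$ is at most $\|A\|_{\mathcal N}^2+Cd\kappa_u^2$. Summing over $u\prec v$ finishes the proof. $\square$

### C.3 Proof of Theorem 2

Let $\boldsymbol\xi^\ell=(K^\ell)^\top\boldsymbol t^\ell/\beta^\ell$. These two vectors have disjoint supports. The squared projection of a fixed unit vector onto a random $b$-dimensional subspace is of order $b/d\asymp\delta$ with probability at least $0.99$. If $\alpha>\delta$, then $\|A_0^\top\boldsymbol a^*\|^2=\alpha\asymp\beta^a$. Hence $\|\boldsymbol\xi^w\|\asymp\|\boldsymbol\xi^a\|\asymp1$ with probability at least $0.98$. We condition on such an initialization.

Unrolling the updates, with the notation of Appendix A.2, gives

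$$U_v^\ell=\boldsymbol t^\ell\sum_{\text{walks}}\beta^{\ell_1}\omega\,(\boldsymbol\xi^{\ell_1})^\top+z\sum_{u\prec v}\Xi_u^\ell+z\,\boldsymbol t^\ell\sum_m\sum_{u\prec v}J_u^m(\boldsymbol t^m)^\top\Xi_u^m .$$

The first sum runs over the walks leading to $(v,\ell)$. The first term is $\mathbb EU_v^\ell$. It has rank one, left singular vector $\boldsymbol t^\ell$, and norm of order $x_v^\ell$.

We prove by induction that $\mathbb E\|Q_v^\ell\|^2\le Ap_v^\ell$ for a constant $A$. Suppose this holds for both layers at all $u\prec v$. Use Lemma 6, then Lemma 1, together with $zd/n=\gamma$ and $b/d\le\delta$:

$$\begin{aligned}\mathbb E\|U_v^\ell-\mathbb EU_v^\ell\|^2&\le C\gamma A\Big(\sum_{u\prec v}zp_u^{\ell'}+\delta\sum_m\sum_{u\prec v}zp_u^{m'}(J_u^m)^2\Big)\\&\le C\gamma A\big(x_v^\ell+(x_v^\ell)^2\big).\end{aligned} \tag{C.2}$$

Since $\|K^\ell\|^2\le\beta^\ell$, it follows that

$$\mathbb E\|Q_v^\ell\|^2\le C(1+\gamma A)\frac{\beta^\ell+x_v^\ell+(x_v^\ell)^2}{(D_v^\ell)^2}\le C_3(1+\gamma A)\,p_v^\ell .$$

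Taking $A=2C_3$ and $\gamma\le1/A$ closes the induction.

At the output node, $x_o^w,x_o^a\ge1$. So (C.2) gives $\mathbb E\|U_o^\ell-\mathbb EU_o^\ell\|^2\lesssim\gamma\|\mathbb EU_o^\ell\|^2$. For small $\gamma$, Markov's inequality and (F6) give recovery with conditional probability at least $0.95$. Adding the failure probabilities of initialization and quantization proves the theorem. $\square$

### C.4 Proof of Proposition 1

The entries of $\mathbf Z$ are orthonormal in $L^2$. By Bessel's inequality,

$$\big\|\mathbb E[\hat f(\mathbf Z)\mathbf Z]-\tfrac12\boldsymbol w^*(\boldsymbol a^*)^\top\big\|_F\le10^{-2}.$$

Applying (F6) to this matrix and its transpose proves the first claim.

For the converse, each new node emits the two vectors

$$(y-\mu)\mathbf Z\hat{\boldsymbol a}\qquad\text{and}\qquad(y-\mu)\big(|\mathbf Z^\top\hat{\boldsymbol w}|-\sqrt{2/\pi}\,\mathbf 1\big),$$

rounded as in Appendix C.1. Their second moments are $O(d)$. Their means are $\frac12(\hat{\boldsymbol a}^\top\boldsymbol a^*)\boldsymbol w^*$ and $\kappa\boldsymbol a^*$, where

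$$\kappa=\big(\sqrt{1-r^2}+r\arcsin r-1\big)/\pi\ge c,\qquad r=\hat{\boldsymbol w}^\top\boldsymbol w^* .$$

Average over $Cd/\epsilon$ nodes and normalize. With probability at least $0.99$, the second average estimates $\boldsymbol a^*$ with squared error at most $c\epsilon$, and the first estimates $\operatorname{sign}(\hat{\boldsymbol a}^\top\boldsymbol a^*)\boldsymbol w^*$ with the same accuracy. The estimate of $\boldsymbol a^*$ determines this sign.

Project the estimate of $\boldsymbol a^*$ onto the hyperplane $\boldsymbol e^\top\boldsymbol a=\sqrt\alpha$. The resulting network $(\boldsymbol w,\boldsymbol a)$ has the same mean as the teacher. Since the patches are independent, its prediction error is at most $2\|\boldsymbol a-\boldsymbol a^*\|^2+2\|\boldsymbol w-\boldsymbol w^*\|^2\le\epsilon$. $\square$

## D Intermittent Communication

Write $\lambda=NIz$. If $p_u^{\ell'}\ge p$ at every node $u$ of a round, then $x^\ell\ge\lambda p$ after that round. For $\lambda\ge1$, induction shows that after $r\ge1$ rounds,

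$$\min_\ell x^\ell\ge\min\{1,\delta\lambda^r\},\qquad\max_\ell x^\ell\ge\min\{1,(\alpha+\delta)\lambda^r\}. \tag{D.1}$$

Moreover, once one layer has $x^\ell\ge1$, both layers do after one more round. These statements also hold on the minibatch graph.

### D.1 Proof of Corollary 1

Take $z=\gamma/d$ and $I=\lceil3/(Nz)\rceil$, so that $\lambda\ge3$. By (D.1), $\Phi_G(z)\ge1$ for $R=\lceil L\rceil+1$. Theorem 2 proves (2), and the case $N=1$ gives the upper bound in (1).

In each round, a chain uses nodes of at most one machine. Hence

$$1+\Sigma_{\rm odd}+\Sigma_{\rm even}=\big(1+N((1+z)^I-1)\big)^R .$$

If the graph is feasible, Theorem 1 gives $\Phi_G(C'/d)\ge1$. By (A.1), the displayed quantity is then at least $e^L$ at $z=C'/d$. Therefore

$$I\gtrsim d\,\varphi(L/R),\qquad\varphi(t)=\log\Big(1+\frac{e^t-1}N\Big).$$

For $N=1$, this reads $RI\gtrsim dL$, which completes (1).

The function $\varphi$ is convex and vanishes at zero, so $\varphi(t)/t$ is nondecreasing. If $L/R\ge t_0$ and $N\ge e^{t_0}$, then

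$$RI\gtrsim dL\,\frac{\varphi(t_0)}{t_0}\ge\frac{dL}N\cdot\frac{e^{t_0}-1}{2t_0}.$$

For $t_0$ large in terms of $A$, this contradicts $RI\le AdL/N$. This proves (3). $\square$

### D.2 Proof of Corollary 2

Choose $z$ so that $\lambda=\Lambda_R\ge1$, and put $q=Iz=\lambda/N\le1$. We show that $\Phi_G(z)\lesssim_R1$, and that $\Phi_G(z)\ge1/6$ when $I\ge2$. By (3), these bounds give $z_G\gtrsim_R\Lambda_R/(NI)$, with a matching upper bound for $I\ge2$. Theorems 1 and 2 then give the formula for $I^*$.

*Upper bound on $\Phi_G$.* In one round, a chain may take no node, one node, or several nodes. These choices have total weight $1$, $\lambda$, and at most $Nq^2=\lambda q$, respectively. A nonempty chain whose length has parity different from $R$ must take several nodes in some round or, if $R\ge2$, skip a round. By (A.1) and the definition of $\Lambda_R$,

$$\Phi_G(z)\le\delta(3\lambda)^R+\alpha R(3\lambda)^{R-1}\big(\mathbb 1\{R\ge2\}+\lambda^2/N\big)\lesssim_R1 .$$

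*Lower bound on $\Phi_G$.* If $\lambda=\delta^{-1/R}$ or $\lambda=\alpha^{-1/(R-1)}$, then (D.1) and the sentence after it give $\Phi_G(z)\ge1$.

Otherwise $\alpha\lambda^{R+1}=N$. Put $p=\alpha\lambda^{R-1}\le1$, so that $\lambda qp=1$. Some layer $\ell$ has $p_u^\ell\ge p$ throughout the last round. This gives $x_o^{\ell'}\ge\lambda p\ge1$.

At least half of the nodes of that round have at least $\lfloor I/2\rfloor\ge I/3$ predecessors on their own machine within the round. Such nodes satisfy $p_u^{\ell'}\ge qp/3$. Hence $x_o^\ell\ge\lambda qp/6=1/6$.

*The minibatch graph.* Here a chain takes at most one node per round. The term $\lambda^2/N$ disappears, and the condition $q\le1$ is not needed. The same argument with $\lambda=\Lambda_R^{\rm mb}$ gives, for all $N$ and $I$,

$$z_G\asymp_R\Lambda_R^{\rm mb}/(NI). \tag{D.2}$$

Theorems 1 and 2 complete the proof. $\square$

### D.3 Proof of Corollary 3

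Represent the protocol by $R$ layers of $N$ nodes, where the $R$ nodes of a machine share one block. This is a minibatch graph with $I=1$, $\delta=n/d$ and $\bar n\le2n$. By Theorem 1 and (D.2), feasibility requires

$$\frac{Nn}d\gtrsim_R\min\{\alpha^{-1/(R-1)},\ (d/n)^{1/R}\}.$$

The inequality $Nn/d\gtrsim_R(d/n)^{1/R}$ is equivalent to $Nn/d\gtrsim_RN^{1/(R+1)}$. This gives the stated condition.

For sufficiency, split the data of each machine into $R$ single-use blocks of size $n'=\lfloor n/R\rfloor$. Give each block a budget of $n'd\ge C_0d$ bits, and apply Theorem 2 with (D.2). $\square$
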